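\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cross}{\mathrm{cr}}
\newcommand{\lV}{\underline{V}}
\newcommand{\scan}{\textsc{Scan}}
\newcommand{\extend}{\textsc{Extend}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}

\title{Learning to Control in Metric Space with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
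We study how much memory is needed to learn to control a deterministic system with Lipschitz dynamics and values. Let the state and action spaces have dimensions $d_S$ and $d_A$, let $d=d_S+d_A$, and fix the horizon $H$. We give an algorithm that carries $M$ bits between episodes and whose regret after $K$ episodes is, up to logarithmic factors, at most
\[
K^{1-1/d}\cdot\max\big\{1,\;K^{d_S/d}/M\big\}^{\kappa/(d+\kappa d_S)}
\]
with $\kappa=\lceil\log_2H\rceil$. For $d_A\ge d_S$ we prove that no algorithm, whatever it stores, beats the same formula with $\kappa=(\lfloor\log_2H\rfloor-1)/2$. Hence, for every $H\ge4$, about $K^{d_S/d}$ bits are necessary and sufficient for optimal regret. With polylogarithmic memory, the dimension in the regret exponent grows from $d$ to $d+\Theta(d_S\log H)$. The method also applies to finite systems, and it removes a $\log\log n$ loss from the time--space lower bound of Edmonds, Poon and Achlioptas for directed connectivity on jumping automata.
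\end{abstract}

\section{Introduction}

Reinforcement learning without a parametric model relies on remembered experience. The agent records what it has seen and judges a new situation by the records nearby. Yang, Ni and Wang \cite{ynw} showed that this works for deterministic control in a metric space. Their algorithm keeps every transition in a buffer and builds optimistic Q-functions from nearest neighbors. Its regret exponent depends on the dimension of the state-action space and not on the horizon.

The buffer is the price of this generality, and it is not clear that the price must be paid. Every episode starts from the same state, so the solution is a single sequence of $H$ actions, which takes $O(H\log K)$ bits to write down. For $H=1$, logarithmic memory is known to give optimal regret. For larger $H$, a learner with that much memory can still try action sequences one after another, but it then faces a search in $Hd_A$ dimensions. How much of the benefit of a low-dimensional state survives when the learner cannot remember the states?

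In this paper we answer this question up to a factor of about two in one parameter of the exponent. Define
\begin{equation}\label{eq:rate}
\Phi_\kappa(K,M)=K^{1-1/d}\cdot\max\big\{1,\;K^{d_S/d}/M\big\}^{\kappa/(d+\kappa d_S)} .
\end{equation}
For fixed $H\ge4$ and $d_A\ge d_S$, we show that the minimax regret with $M$ bits lies, up to logarithmic factors, between
\[
\Phi_{(\lfloor\log_2H\rfloor-1)/2}(K,M)\qquad\text{and}\qquad\Phi_{\lceil\log_2H\rceil}(K,M).
\]
This has three consequences.
\begin{itemize}
\item The optimal rate $K^{1-1/d}$ is attainable exactly when $M$ is at least about $K^{d_S/d}$. This is one record per cell of the state space at the final resolution. A table of state-action values is unnecessary, but a table of states cannot be compressed by any polynomial factor.
\item With polylogarithmic memory, the regret is $K^{1-1/d'}$ with $d'=d+\Theta(d_S\log H)$. The horizon must enter the exponent, but it enters only through its logarithm.
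\item As $H$ grows, the exponents of both bounds approach those of $K/M^{1/d_S}$ for $M\le K^{d_S/d}$. On long horizons, the accuracy of the learner is set by its memory, and more episodes hardly improve it.
\end{itemize}

The lower bound is the main contribution. It is unconditional, and it allows arbitrary encodings and unlimited computation. The hard system forces the learner to solve many subproblems of half the horizon, whose solutions it cannot retain. The same happens again inside each subproblem. In finite systems with $S$ states per step and $A\ge S$ actions, this raises the number of episodes from about $SA$ to about $SA\,(S/M)^{\Theta(\log H)}$.

\section{Related Literature}

Regret in deterministic systems was studied by Wen and Van Roy \cite{wvr} for classes of finite eluder dimension, and by Yang, Ni and Wang \cite{ynw} for metric spaces. The main theorem of \cite{ynw} has exponent $d/(d+1)$ in $K$. Its abstract states $1-1/d$, the exponent familiar from noiseless Lipschitz optimization. Our subject is how that rate depends on memory. For stochastic systems, Q-learning on fixed or adaptive partitions \cite{songsun,sinclair} stores one number per state-action cell. Memory is also the usual criterion for calling a tabular algorithm model-free \cite{strehl,jin}. These works give no lower bounds for learners with less memory.

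In bandit problems, very little memory suffices for near-optimal regret, both with finitely many arms \cite{liau} and in metric spaces \cite{zhuhuang}. Lyu and Huang \cite{lyu} study the trade-off between memory and batches in Lipschitz bandits. Strong memory lower bounds are known for learning parities \cite{raz} and for convex optimization and feasibility \cite{marsden,blanchard}. The last of these also uses a hierarchy of nested time periods. In those problems the difficulty comes from linear algebra in high dimension. Here the dimension is fixed and the difficulty comes from exploration.

The closest work is on directed $st$-connectivity. Our search routine is a weighted, approximate form of Savitch's recursion \cite{savitch}, with the blocking idea of Barnes, Buss, Ruzzo and Schieber \cite{bbrs}. An episodic learner is essentially a node-named jumping automaton on graphs (NNJAG), a model of Poon \cite{poon} that extends one of Cook and Rackoff \cite{cookrackoff}. Edmonds, Poon and Achlioptas \cite{epa} proved that on $n$-node graphs, such an automaton with space $\Sigma$ needs time $2^{\Omega(\log^2(n/\Sigma))}$ when $\Sigma\le n^{1-\delta}$. For larger $\Sigma$ their bound is
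\begin{equation}\label{eq:epa}
2^{\Omega(\log^2(n\log n/\Sigma)/\log\log n)}\cdot(n\Sigma/\log n)^{1/2}.
\end{equation}
Their theorem already implies that small memory forces superpolynomially many episodes in finite systems with long horizons. We owe to them the plan of combining a recursive graph with a recursive division of time, which builds on Borodin and Cook \cite{borodincook}.

A regret bound needs more than their theorem provides. It must hold at a fixed horizon, and it must contain the full cost $SA$ of learning with unlimited memory. Without that factor it cannot locate the memory threshold. Our construction has both properties, gives an exponent within a factor of about two of the upper bound, and has a short self-contained analysis. It also removes the $\log\log n$ from the exponent in \eqref{eq:epa}; see Section~\ref{sec:nnjag}.

\section{Problem Formulation}

\subsection{Deterministic MDP}

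A deterministic Markov decision process (MDP) consists of a state set $\cS$, an action set $\cA$, a transition function $f:\cS\times\cA\to\cS$, a reward function $r:\cS\times\cA\to[0,1]$, a horizon $H$ and an initial state $s_0$. We write $[n]=\{1,\dots,n\}$. The optimal value functions are given by $V^*_{H+1}=0$ and
\[
Q^*_h(s,a)=r(s,a)+V^*_{h+1}(f(s,a)),\qquad V^*_h(s)=\max_aQ^*_h(s,a).
\]

A \emph{prefix} is a sequence $u$ of $h-1$ actions, where $1\le h\le H+1$. Played from $s_0$, it earns a total reward $J(u)$ and ends in a state $s(u)$. We write $ua$ for its extension by the action $a$. The loss that $u$ has already made unavoidable is
\[
\gap(u)=V_1^*(s_0)-J(u)-V^*_h(s(u)).
\]
The empty prefix has gap zero, and
\begin{equation}\label{eq:gap}
\gap(ua)=\gap(u)+V^*_h(s(u))-Q^*_h(s(u),a)\ \ge\ \gap(u).
\end{equation}

\subsection{Episodic Learning, Memory and Regret}

The learner knows $\cS$, $\cA$, $H$ and the number of episodes $K\ge2$, but not $f$ or $r$. Each episode starts at $s_0$, and the learner observes all its states and rewards. We let $\reg(K)$ be $KV_1^*(s_0)$ minus the expected total reward.

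An algorithm \emph{uses $M$ bits} if all the information about the system that it carries from one episode to the next is a string in $\{0,1\}^M$. The string may be updated by any rule. The episode number, a random seed of any length, and working space within an episode are free. These allowances strengthen the lower bounds. Our algorithms are deterministic, and their working space is of the same order as their memory, apart from arithmetic on the current episode's observations.

\section{The Basic Case of Finitely Many States and Actions}

In this section there are $S$ states and $A$ actions. We let $f$ and $r$ depend on the step, and we assume that rewards are binary fractions with $O(\log(SA))$ bits.

With enough memory, one would move forward in time and keep the best known prefix for each state. Algorithm~\ref{alg:search} does this for only $m$ states at a time, and recomputes the rest when they are needed.

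We describe it in terms that carry over to metric spaces. The states are divided into \emph{cells}, which for now are single states. The cells are grouped into $\chi$ \emph{blocks} of at most $m$ cells, so here $\chi=\lceil S/m\rceil$. At step $H+1$ all states count as one cell, which forms the block $Z_{\rm end}$. Each prefix $u$ has a \emph{score}, for now $J(u)$. A \emph{table} holds prefixes of equal length, at most one ending in each cell. When two prefixes compete for a cell, the table keeps one of higher score. The routine $\scan(u)$ plays episodes that begin with $u$ and reports a set of actions $a$, together with the cell and score of $ua$. For now it tries and reports all $A$ actions.

\begin{algorithm}[htb]
\caption{Blockwise Search}\label{alg:search}
\begin{algorithmic}[1]
\Function{Extend}{$U,\ell,Z$}\Comment{extend the table $U$ by $\ell$ steps into the block $Z$}
\State $W\gets$ empty table
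\If{$\ell=1$}
\For{each $u\in U$ and each $a$ reported by $\scan(u)$}
\State insert $ua$ into $W$ if its cell belongs to $Z$
\EndFor
\Else
\For{each block $Z'$}
\State $U'\gets\extend(U,\lceil\ell/2\rceil,Z')$
\State insert all prefixes of $\extend(U',\lfloor\ell/2\rfloor,Z)$ into $W$
\EndFor
\EndIf
\State \Return $W$
\EndFunction
\State Compute $\extend(\{\emptyset\},H,Z_{\rm end})$ and play the result in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite-upper}
For $H\ge2$ and $m\in[S]$, Algorithm~\ref{alg:search} uses $O(mH\log H\log(SA))$ bits and finds an optimal action sequence within
\[
2HSA\,\lceil S/m\rceil^{\lceil\log_2H\rceil-1}
\]
episodes. Its regret is at most $H$ times this number.
\end{theorem}

This follows from Lemma~\ref{lem:search} below. The repeated work looks wasteful, but at least about half of the exponent is unavoidable.

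\begin{theorem}\label{thm:finite-lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $A\ge S$ and $\log_2(SA)\log_2H\le M\le cS/\log_2H$. Suppose that
\[
K\le\frac{cSA}{\log_2H}\left(\frac{cS}{M\log_2H}\right)^{(\lfloor\log_2H\rfloor-1)/2}.
\]
Then every algorithm that uses $M$ bits has $\reg(K)\ge3K/4$ on some MDP with optimal value $1$.
\end{theorem}

The proof is in the appendix.

\section{Policy Exploration in Metric Space}

We now let the states and actions range over metric spaces. Algorithm~\ref{alg:search} can be run on a discretization, but each of its episodes might then cost constant regret. To obtain the optimal rate, the exploratory episodes must themselves be nearly optimal. We arrange this without storing anything per state-action pair.

\subsection{Metric and Continuity}

Let $\cS$ and $\cA$ be compact metric spaces of diameter at most $1$. The distance between two state-action pairs is the larger of the distances between their components.

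\begin{assump}[Dimension]\label{as:dim}
There are $d_S,d_A\ge1$ and $c_0\ge1$ such that, for every $\eta\in\{1,\frac12,\frac14,\dots\}$, the learner knows partitions of $\cS$ and $\cA$ into at most $c_0\eta^{-d_S}$ and $c_0\eta^{-d_A}$ cells of diameter at most $\eta$.
\end{assump}

\begin{assump}[Lipschitz continuity]\label{as:lip}
For a known $L\ge1$, the functions $f$ and $Q_1^*,\dots,Q_H^*$ are $L$-Lipschitz.
\end{assump}

Assumption~\ref{as:dim} holds for spaces of doubling dimensions $d_S$ and $d_A$. It holds with $c_0=1$ for subsets of $[0,1]^{d_S}$ and $[0,1]^{d_A}$ in the sup norm. Assumption~\ref{as:lip} is the continuity assumption of \cite{ynw}. It implies that $r=Q_H^*$ and all $V_h^*$ are $L$-Lipschitz.

Fix a \emph{center} in each cell, and let $\cA_t$ be the set of action centers at scale $t$. We take $\cA_1$ to be one point. The \emph{parent} of $a\in\cA_{t/2}$ is the center of the cell at scale $t$ that contains $a$. This defines the \emph{action tree}, in which a node at scale $t$ is within $2t$ of all its descendants. When working at scale $\eta$, tables use the state cells at scale $\eta$, and the score of $u$ is $J(u)$ rounded down to a multiple of $\eta$.

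We use the constants
\[
\Lambda=HL^H,\quad b=(5L)^H,\quad G=2+b+5HL,\quad C_1=(6H+2b)\Lambda,\quad C_2=(C_1+1)(G+2L).
\]
The return of any fixed sequence of at most $H$ actions is a $\Lambda$-Lipschitz function of the state from which it is played. In statements about metric spaces, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend on $H,L,c_0,d_S,d_A$.

\subsection{Pessimistic Function Approximation}

The algorithm keeps a buffer of \emph{records}. A record for step $h$ is a triple $(x,z,y)$, where $z$ is a sequence of $H-h+1$ actions that earns at least $y$ from the state $x$. The buffer defines the nearest-neighbor estimate
\[
\lV_h(s)=\max_{(x,z,y)}\ \{y-\Lambda\,\dist(s,x)\},\qquad\lV_{H+1}=0,
\]
where the maximum is over records for step $h$. This function is $\Lambda$-Lipschitz. The sequence $z$ of a maximizing record earns at least $\lV_h(s)$ from $s$, and we call it the \emph{completion} at $s$. In particular $\lV_h\le V_h^*$.

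To \emph{probe} a prefix $u$ is to play one episode consisting of $u$ followed by the completion at $s(u)$. The buffer is \emph{$\Delta$-accurate} if every prefix $u$, of any length $h-1$, satisfies
\begin{equation}\label{eq:accurate}
V_h^*(s(u))-\lV_h(s(u))\le C_1\max\{\gap(u),\Delta\}.
\end{equation}
Thus high accuracy is required only along good trajectories. Adding records preserves \eqref{eq:accurate}.

\begin{lemma}\label{lem:probe}
With a $\Delta$-accurate buffer, a probe of $u$ has regret between $\gap(u)$ and $(C_1+1)\max\{\gap(u),\Delta\}$. Moreover $0\le V_1^*(s_0)-\lV_1(s_0)\le C_1\Delta$.
\end{lemma}
\begin{proof}
The completion earns between $\lV_h(s(u))$ and $V_h^*(s(u))$. The two claims follow from \eqref{eq:accurate}, applied to $u$ and to the empty prefix.
\end{proof}

\subsection{A Memory-Efficient Algorithm in Metric Space}

Suppose the buffer is $\Delta$-accurate and $\eta\le\Delta$. We redefine $\scan(u)$ as a depth-first traversal of the action tree down to scale $\eta$, with the branch-and-bound pruning usual in Lipschitz optimization (see, e.g., \cite{munos}). At a node $a$ of scale $t$, it probes $ua$. It visits the children of $a$ only if the total reward of that probe is at least
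\[
\lV_1(s_0)-C_2(t+\Delta).
\]
It reports the nodes of scale $\eta$ that it visits. Since the tree is known, the traversal stores only its current node.

Algorithm~\ref{alg:main} refines the buffer until the memory is full. It then freezes the buffer and uses it to guide a blockwise search at a finer scale.

\begin{algorithm}[htb]
\caption{Guided Blockwise Search}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} table size $m$, and powers of two $\eta_*\le\Delta_*\le1$.
\State \textbf{Initialize:} for each step, store one record made of centers at scale $1$, with $y=0$; set $\Delta\gets1$.
\While{$\Delta>\Delta_*$}
\State $\eta\gets\Delta/2$, \ $U_1\gets\{\emptyset\}$
\For{$h=1,\dots,H-1$}\Comment{forward pass}
\State $U_{h+1}\gets$ the table of all $ua$ with $u\in U_h$ and $a$ reported by $\scan(u)$
\EndFor
\For{$h=H,\dots,1$ and each $u\in U_h$}\Comment{backward pass}
\State run $\scan(u)$; for each reported $a$, let $y_a=\eta\lfloor(r(s(u),a)+\lV_{h+1}(s(ua)))/\eta\rfloor$
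\State keep the $a$ with largest $y_a$, if any, and the completion $z$ at $s(ua)$
\State add the record $(x,\,az,\,y_a-\Lambda\eta)$ for step $h$, where $x$ is the center of the cell of $s(u)$
\EndFor
\State $\Delta\gets\eta$
\EndWhile
\State Run Algorithm~\ref{alg:search} at scale $\eta_*$, with blocks of $m$ cells and the new $\scan$.
\end{algorithmic}
\end{algorithm}

Each new record is valid, because $az$ earns at least $y_a$ from $s(u)$ and $\dist(x,s(u))\le\eta$.

\section{Regret Analysis}

\subsection{Main Results}

\begin{theorem}[\textbf{Regret with Limited Memory}]\label{thm:upper}
Let Assumptions~\ref{as:dim} and~\ref{as:lip} hold, and let $\kappa=\lceil\log_2H\rceil$. For every integer $m\ge1$, Algorithm~\ref{alg:main} with suitable inputs uses $O(m\log K)$ bits and satisfies
\[
\reg(K)=O\big(\Phi_\kappa(K,m)\log K\big),
\]
where $\Phi_\kappa$ is defined in \eqref{eq:rate}.
\end{theorem}

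Taking $m=\lceil K^{d_S/d}\rceil$ gives regret $O(K^{1-1/d}\log K)$. Taking $m=1$ gives regret $O(K^{1-1/(d+\kappa d_S)}\log K)$ with $O(\log K)$ bits.

\paragraph{About the Horizon:} The hidden constants in Theorem~\ref{thm:upper} are exponential in $H$. This comes from the guiding buffer. If one only wants an $\epsilon$-optimal action sequence, one can run Algorithm~\ref{alg:search} with full scans at a scale of order $\epsilon/(HL)$. Lemma~\ref{lem:search} then applies with no such constants and with no continuity assumption on $f$.

\subsection{Proofs of the Main Theorems}

We need three lemmas. All use the following observation. If $u$ is inserted into a table at scale $\eta$, then the final occupant $u'$ of its cell has $J(u')\ge J(u)-\eta$. The optimal values at $s(u)$ and $s(u')$ differ by at most $L\eta$. Therefore
\begin{equation}\label{eq:merge}
\gap(u')\le\gap(u)+2L\eta.
\end{equation}

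\begin{lemma}[Search]\label{lem:search}
Suppose that the output of $\scan(u)$ depends only on $u$ and includes every $a\in\cA_\eta$ with $\gap(ua)\le5HL\eta$. Then Algorithm~\ref{alg:search} finds a sequence of gap at most $5HL\eta$. It makes at most $Hm\chi^{\lceil\log_2H\rceil}$ scans and holds $O(1+\log H)$ tables at a time.
\end{lemma}
\begin{proof}
Let $\gap(U)$ be the smallest gap in a table $U$, and let $e(\ell)=(5\ell-2)L\eta$. We claim that if $\gap(U)+e(\ell)\le5HL\eta$, then some block $Z$ satisfies
\[
\gap(\extend(U,\ell,Z))\le\gap(U)+e(\ell).
\]
For $\ell=1$, take the best $u\in U$ and the center $a$ of the cell of an optimal action at $s(u)$. By \eqref{eq:gap}, $\gap(ua)\le\gap(U)+L\eta$, so $a$ is reported. Let $Z$ be the block of $s(ua)$ and apply \eqref{eq:merge}.

For $\ell>1$, apply the claim to $U$ and $\lceil\ell/2\rceil$. This gives a block $Z'$ and a table $U'$, neither of which depends on $Z$. Apply the claim again to $U'$ and $\lfloor\ell/2\rfloor$ to obtain $Z$. By \eqref{eq:merge}, the total loss is at most $e(\lceil\ell/2\rceil)+e(\lfloor\ell/2\rfloor)+2L\eta=e(\ell)$. This proves the claim, and the case $U=\{\emptyset\}$, $\ell=H$ gives the bound on the gap.

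Let $T(\ell)$ be the largest number of scans in a call of length $\ell$. Then $T(1)\le m$ and $T(\ell)\le\chi\,[T(\lceil\ell/2\rceil)+T(\lfloor\ell/2\rfloor)]$, so $T(\ell)\le\ell m\chi^{\lceil\log_2\ell\rceil}$. Each level of the recursion holds a bounded number of tables.
\end{proof}

In the finite case the lemma holds with $\eta=0$. Each scan takes $A$ episodes, each table entry takes $O(H\log(SA))$ bits, and $m\chi\le2S$. This proves Theorem~\ref{thm:finite-upper}.

\begin{lemma}[Scanning]\label{lem:scan}
Let the buffer be $\Delta$-accurate and let $\eta\le\Delta$. Then $\scan(u)$ reports every $a\in\cA_\eta$ with $\gap(ua)\le G\eta$. The total regret of its episodes is $O(\Delta\eta^{-d_A}\log(2/\eta))$.
\end{lemma}
\begin{proof}
Suppose $\gap(ua)\le G\eta$, and let $a'$ be the ancestor of $a$ at scale $t$. By \eqref{eq:gap}, $\gap(ua')\le(G+2L)t$. By Lemma~\ref{lem:probe}, the probe of $ua'$ earns at least $V_1^*(s_0)-C_2(t+\Delta)$, so it passes the test. Hence $a$ is reached.

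Conversely, if a node $a'$ of scale $t$ passes, then Lemma~\ref{lem:probe} gives $\gap(ua')\le C_1\Delta+C_2(t+\Delta)$. The gaps of its children are larger by at most $Lt$. So every probe at scale $t$ has regret $O(t+\Delta)$. This includes the root, whose probe costs at most $H$. There are at most $c_0t^{-d_A}$ nodes at scale $t$. Since $d_A\ge1$ and $\eta\le\Delta$, we have $t^{-d_A}(t+\Delta)\le2\Delta\eta^{-d_A}$ for all $t\ge\eta$. Summing over the scales finishes the proof.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
If the buffer is $\Delta$-accurate before an iteration of the while loop, then it is $\eta$-accurate afterwards, where $\eta=\Delta/2$.
\end{lemma}
\begin{proof}
For prefixes of gap above $2\eta$, requirement \eqref{eq:accurate} does not change. We treat the others in two steps.

\emph{Forward pass.} Let $b_h=(5L)^h$. We claim that for every prefix $w$ of length $h-1<H$ with $\gap(w)\le2\eta$, some $u\in U_h$ satisfies
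\begin{equation}\label{eq:forward}
\dist(s(u),s(w))\le b_h\eta,\qquad\gap(u)\le\gap(w)+b_h\eta.
\end{equation}
This is trivial for $h=1$. Let $h<H$ and $\gap(wa)\le2\eta$. Then $\gap(w)\le2\eta$, so some $u\in U_h$ satisfies \eqref{eq:forward}. Let $a'$ be the center of the cell of $a$. By \eqref{eq:gap} and Assumption~\ref{as:lip},
\[
\dist(s(ua'),s(wa))\le Lb_h\eta,\qquad\gap(ua')\le\gap(wa)+3Lb_h\eta\le G\eta.
\]
So $a'$ is reported. By \eqref{eq:merge}, the final occupant of the cell of $ua'$ satisfies \eqref{eq:forward} for $wa$.

\emph{Backward pass.} We claim that if $u\in U_h$ and $\gap(u)\le(2+b+3Lh)\eta$, then after step $h$ has been processed,
\begin{equation}\label{eq:backward}
V_h^*(s(u))-\lV_h(s(u))\le6\Lambda(H-h+1)\eta.
\end{equation}
We use downward induction on $h$. Let $a$ be the center of the cell of an optimal action at $s(u)$. Then $\gap(ua)\le\gap(u)+L\eta\le G\eta$, so every scan of $u$ reports $a$. If $h<H$, the occupant $u'\in U_{h+1}$ of the cell of $ua$ has gap at most $\gap(u)+3L\eta$. The induction hypothesis applies to $u'$, and Lipschitz continuity gives
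\[
V^*_{h+1}(s(ua))-\lV_{h+1}(s(ua))\le6\Lambda(H-h)\eta+(L+\Lambda)\eta.
\]
For $h=H$ the left side is zero. We lose a further $L\eta$ by the choice of $a$, at most $\eta$ by rounding, and at most $2\Lambda\eta$ by placing the record at the center $x$. Since $2L+1+3\Lambda\le6\Lambda$, this proves \eqref{eq:backward}.

Combining the two claims, every $w$ with $\gap(w)\le2\eta$ satisfies
\[
V_h^*(s(w))-\lV_h(s(w))\le6H\Lambda\eta+(L+\Lambda)b\eta\le C_1\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $m\le K^{d_S/d}$, since reducing a larger $m$ to $\lfloor K^{d_S/d}\rfloor$ changes $\Phi_\kappa$ by at most a factor of $2$. Let $\Delta_*$ and $\eta_*$ be
\[
m^{-1/d_S}\qquad\text{and}\qquad(Km^\kappa)^{-1/(d+\kappa d_S)},
\]
each rounded down to a power of two. Then $K^{-1/d}/2\le\eta_*\le\Delta_*$ and $K\eta_*\le\Phi_\kappa(K,m)$. With $\rho=\Delta_*/\eta_*\ge1$, we also have
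\begin{equation}\label{eq:balance}
\eta_*^{-d}\rho^{\kappa d_S}=O(K).
\end{equation}

The initial buffer is $1$-accurate because $C_1\ge H+\Lambda$. By Lemma~\ref{lem:refine}, the buffer is $\Delta$-accurate throughout. The iteration at scale $\eta$ makes $O(\eta^{-d_S})$ scans and adds $O(\eta^{-d_S})$ records. By Lemma~\ref{lem:scan}, and since $d\ge2$, the while loop has total regret
\[
O(\Delta_*^{1-d}\log K)=O(\eta_*^{1-d}\log K)=O(K\eta_*\log K).
\]

In the final search, $\chi=O(\rho^{d_S})$. The buffer is frozen and $G\ge5HL$, so Lemma~\ref{lem:search} applies. The search has regret
\[
O\big(m\rho^{\kappa d_S}\cdot\Delta_*\eta_*^{-d_A}\log K\big)=O\big(\eta_*^{1-d}\rho^{\kappa d_S}\log K\big)=O(K\eta_*\log K).
\]
Here we used $m\Delta_*\le\Delta_*^{1-d_S}\le\eta_*^{1-d_S}$ and \eqref{eq:balance}. Each remaining episode costs at most $5HL\eta_*$. If the $K$ episodes run out earlier, the regret is only smaller.

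Finally, the algorithm holds $O(m)$ records and table entries at any time, and each takes $O(\log K)$ bits.
\end{proof}

\subsection{Optimality}

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
Let $H\ge4$, let $d_A\ge d_S\ge1$ be integers, and let $\kappa=(\lfloor\log_2H\rfloor-1)/2$. For all $K$ and $M\ge\log_2K$, there are finite sets $\cS\subset[0,1]^{d_S}$ and $\cA\subset[0,1]^{d_A}$ with the following property. Every algorithm that uses $M$ bits has
\[
\reg(K)=\Omega\big(\Phi_\kappa(K,M)\big)
\]
on some MDP over $\cS$ and $\cA$ that satisfies Assumption~\ref{as:lip} with $L=3$ in the sup norm.
\end{theorem}

Since $\kappa>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the same memory threshold $K^{d_S/d}$, up to logarithmic factors. The proof is in the appendix. The hard system is a maze made of a smaller maze, a choice among $B$ actions, and a second smaller maze. It has three properties.
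\begin{itemize}
\item Only one of the $B$ actions is right. The others lead to decoy states, which behave like the right state until the end of the second maze. Testing the actions directly takes about $B$ crossings of the second maze.
\item There are only $N$ decoys, so the state space stays small. A learner could recognize decoys by seeing them repeatedly. To see enough repetitions, it must make about $N/B$ different crossings of the first maze.
\item A memory of $M$ bits is worth only about $M$ crossings. To make more, the learner must make about $\min\{MB,N/B\}$ different crossings of one of the smaller mazes.
\end{itemize}
With $B\approx\sqrt{N/M}$, each doubling of the horizon multiplies the cost of a crossing by about $\sqrt{N/M}$.

\section{Examples and Extensions}

\subsection{Low-Dimensional Actions}

Theorem~\ref{thm:lower} uses $d_A\ge d_S$ so that one action can specify the next state. If $d_A<d_S$, let $e=\lfloor d_S/2\rfloor$. In the proof of that theorem, use $e$ coordinates for the current maze state and $e$ more as a register. Each even stage of the maze is replaced by $e$ steps that fill the register one coordinate at a time, and one step that moves to the state written there. Every step still copies coordinates and updates one bit, so the Lipschitz estimate is unchanged.

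For $H\ge4(e+1)$ there is room for a maze with $\mu=\lfloor\log_2(H/(e+1))\rfloor-1$ levels. With polylogarithmic memory, the same calculation gives regret at least
\[
K^{1-1/(e+d_A+e\mu/2)}
\]
up to logarithmic factors. So the effective dimension is of order at least $d_S\log(H/d_S)$ even with one-dimensional actions.

\subsection{Two Actions and Directed Connectivity}\label{sec:nnjag}

An NNJAG \cite{poon} has a finite control and $p$ pebbles, which start on a node $s$ of an $n$-node directed graph. It sees the names of the pebbled nodes. In one step it moves a pebble along an outgoing edge or onto another pebble. Its space is $\Sigma=p\log_2n+\log_2(\text{number of control states})$. In reinforcement learning terms, a pebble is a saved state of a simulator.

\begin{corollary}\label{cor:nnjag}
Let $n/\Sigma$ exceed an absolute constant. Suppose a randomized NNJAG with space $\Sigma$ decides $st$-connectivity, with error at most $1/3$, on $n$-node graphs of out-degree at most two. Then it takes $2^{\Omega(\log^2(n/\Sigma))}$ steps in the worst case.
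\end{corollary}

The proof is in the appendix. Polynomial time therefore requires space $n/2^{O(\sqrt{\log n})}$ in this model, which matches the space of the polynomial-time algorithm of \cite{bbrs}. The bound \eqref{eq:epa} gives $n/2^{O(\sqrt{\log n\log\log n})}$. The same instances show that $n/2^{O(\sqrt{\log n})}$ bits are needed for regret polynomial in $n$, uniformly in $K$, in deterministic MDPs with $n$ states, two actions and horizon at most $n$.

\section{Conclusion}

We have shown that optimal regret in a deterministic metric system requires about one stored record per state cell, and that this much is enough. Below that threshold, each doubling of the horizon multiplies the number of episodes by a power of the memory shortfall. Three questions remain open. The values of $\kappa$ in our two bounds differ by a factor of about two. The threshold is determined only for $d_A\ge d_S$. Finally, the hard systems live on finite subsets of the cubes, and we do not know whether connected state and action spaces allow a smaller threshold.

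\appendix
\section{Missing Proofs}

\subsection{The Maze}

Fix positive integers $\mu,N,R$ and $A\ge2$, and let $B=36R$. The maze has stages $0,1,\dots,2^{\mu+1}-1$. The \emph{level} of a stage $i\ge1$ is the largest $k$ such that $2^k$ divides $i$. Its \emph{span}, which is also said to have level $k$, is
\[
I(i)=\{i-2^k+1,\dots,i+2^k-1\}.
\]
For $k\ge1$, this consists of the \emph{left half} $I(i-2^{k-1})$, the stage $i$, and the \emph{right half} $I(i+2^{k-1})$. Any two spans are nested or disjoint. The \emph{full span} $I(2^\mu)$ contains all stages except $0$.

After stage $0$, the learner is either in an absorbing sink or holds a \emph{token} from $[\mu+1]\times[N]$. The first coordinate of a token is its \emph{color}. All random choices below are uniform and independent. They are made once, before the first episode.
\begin{itemize}
\item At stage $0$, the action $j\in[N]$ gives the token $(\mu+1,j)$.
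\item At an even stage $i>0$ of level $k$, the actions are $[B]$. Each token $z$ has a random \emph{key} $x_{i,z}\in[B]$ and random \emph{decoys} $y_{i,z,1},\dots,y_{i,z,B}$, which are tokens of color $k$. Playing the key keeps $z$. Any other action $a$ replaces $z$ by $y_{i,z,a}$.
\item At an odd stage $i$, the actions are $[A]$. Each token $z$ has a random key $x_{i,z}\in[A]$. Playing the key keeps $z$, and any other action leads to the sink. As an exception, a token of color $c$ \emph{expires} if $2^{c+1}$ divides $i+1$. In that case every action leads to the sink.
\item Each even stage $i\ge0$ has a random bijection $\pi_i$ from tokens to the set of \emph{names} $[(\mu+1)N]$. A learner holding $z$ after stage $i$ or stage $i+1$ is in the state $\pi_i(z)$. It sees this name and not the token.
\item For a random $j^*\in[N]$, playing the key at the last stage while holding $(\mu+1,j^*)$ earns reward $1$. All other rewards are zero.
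\end{itemize}
Every outcome is a deterministic MDP with optimal value $1$. We give the learner extra help: at each even stage, before acting, it is shown the state to which each action would lead.

\begin{proposition}\label{prop:maze}
Let $q=M+\lceil\log_2K\rceil+\mu+5$. Suppose that
\[
N\ge6912\,qR^2\qquad\text{and}\qquad K\le NAR^\mu/576.
\]
Then an algorithm that uses $M$ bits earns a reward within $K$ episodes with probability at most $1/4$.
\end{proposition}

Call an action \emph{wrong} if the learner holds a token and the action is not its key. A decoy received at stage $i$ expires at the last stage of $I(i)$, unless it is lost earlier. This gives three facts.
\begin{enumerate}
\item[(F1)] \emph{An episode with a wrong action in a span $I$ is in the sink after $I$.} Let $i'$ be the last stage of $I$ with a wrong action. If $i'$ is odd, the claim is clear. Otherwise the decoy expires at the end of $I(i')\subseteq I$.
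\item[(F2)] \emph{A token held on arrival at a stage $i$ of level $k$ has color greater than $k$.} Either its color is $\mu+1$, or it was received at an earlier stage $i'$ with $i\in I(i')$. In the second case $i'$ has level greater than $k$.
\item[(F3)] \emph{In a span of level $k$, no token of color at least $k$ expires before the last stage.} For any other odd stage $i'$ of the span, $i'+1$ lies in the span and so has level at most $k$.
\end{enumerate}

An episode \emph{crosses} a span $I$ with the token $z$ if, at every stage of $I$, it holds $z$ and plays its key. For an interval $E$ of episodes, let $\cross_I(E)$ be the number of distinct tokens with which $I$ is crossed during $E$. Call $E$ \emph{lucky for $I$} if $\cross_I(E)\ge3q$ and one of the following holds:
\begin{itemize}
\item $I$ has level $0$, and $|E|\le qA/12$;
\item $I$ has halves $I'$ and $I''$, and both $\cross_{I'}(E)$ and $\cross_{I''}(E)$ are at most $3qR$.
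\end{itemize}
We show that a learner who starts with no information is very unlikely to be lucky, even with unlimited memory. The probability is small enough for a union bound over all memory contents.

\subsection{A Guessing Game}

Let $\cU$ and $\cY$ be disjoint finite sets with $|\cY|=N$. Draw, uniformly and independently, a permutation $\sigma$ of $\cU\cup\cY$, keys $x_z\in[B]$, and decoys $y_{z,a}\in\cY$, for $z\in\cU$ and $a\in[B]$. Form an array whose entry $(z,a)$ has the value $\sigma(z)$ if $a=x_z$, and the value $\sigma(y_{z,a})$ otherwise.

A deterministic player adaptively makes two kinds of queries. It may \emph{read} all values in a row. It may \emph{test} an entry $(z,a)$ of a row it has read, which reveals whether $a=x_z$. Let $D=3qR=qB/12$. The player may read at most $D$ rows, and the tested entries may have at most $D$ distinct values.

\begin{lemma}\label{lem:game}
If $N\ge64DB$, then the probability that the player tests the keys of at least $3q$ rows is at most $2^{1-q}$.
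\end{lemma}
\begin{proof}
At any moment, call an entry of a read row \emph{repeated} if its value occurs in another read entry. Call it \emph{open} if it is neither repeated nor already tested. A key entry is never repeated.

We first find the conditional law of the keys. Suppose $p$ rows have been read and show $p+g$ distinct values. Take any assignment of keys to these rows that avoids repeated entries and agrees with the tests. Given this assignment, the observed values have probability
\[
\frac{N(N-1)\cdots(N-g+1)}{N^{p(B-1)}}\cdot\frac{(|\cU|+N-p-g)!}{(|\cU|+N)!}.
\]
The first factor is the chance that the decoys have the observed pattern of equalities. The second is the chance that $\sigma$ assigns the observed values. Neither depends on the assignment. So, given the history, each undiscovered key of a read row is uniform on the open entries of that row.

Tests of open entries involve distinct values, so there are at most $D$ such tests. Each key is discovered by one of them. At the time of that test, the row is of at least one of three types.

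\emph{Type 1: the row has at least $B/2$ open entries.} A test in such a row discovers the key with conditional probability at most $2/B$. The probability of $q$ such discoveries is at most
\[
\binom Dq\Big(\frac2B\Big)^q\le\Big(\frac{2eD}{qB}\Big)^q=\Big(\frac e6\Big)^q\le2^{-q}.
\]

\emph{Type 2: at least $B/4$ of its entries were tested while open.} There are at most $4D/B=q/3$ such rows.

\emph{Type 3: at least $B/4$ of its entries are repeated.} The decoys of an unread row are independent of everything that determined the history. Hence the decoy vectors, listed in the order in which their rows are read, are independent and uniform on $\cY^B$. Pad the list to $D$ vectors with fresh ones.

Fix $q$ positions in the list. Reveal the other vectors first, and then reveal these $qB$ decoys one at a time. Call one of them a \emph{hit} if it equals a decoy revealed earlier. Each is a hit with conditional probability at most $DB/N\le1/64$. A repeated entry in these rows is either a hit or the first occurrence of a value that is later hit. So if all $q$ rows are of type 3, there are at least $h=\lceil qB/8\rceil$ hits. This has probability at most
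\[
\binom{qB}{h}64^{-h}\le(8e/64)^h\le2^{-qB/8}.
\]
There are at most $(eB/12)^q$ choices of the $q$ positions, and $(eB/12)2^{-B/8}\le1/2$ for $B\ge36$. So the probability of $q$ rows of type 3 is at most $2^{-q}$.

Outside these two events, fewer than $3q$ keys are discovered.
\end{proof}

\begin{lemma}\label{lem:lucky}
Let $N\ge6912\,qR^2$. Run a fixed deterministic strategy, with unlimited memory, on the maze with its reward removed. For each span $I$, the probability that some initial interval of episodes is lucky for $I$ is at most $2^{1-q}$.
\end{lemma}
\begin{proof}
First let $I=\{i\}$ have level $0$. Condition on everything except the keys of stage $i$. Each episode tries at most one action for one token at this stage. Given the outcomes of earlier trials, an undiscovered key is uniform on the untried actions. Consider the first $\lfloor qA/12\rfloor$ episodes. At most $q/6$ tokens receive $A/2$ or more failed trials. Every other discovery has conditional probability at most $2/A$. As for type 1 above, $q$ such discoveries occur with probability at most $2^{-q}$. Outside that event, fewer than $3q$ tokens cross $I$.

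Now let $I=I(i)$ have level $k\ge1$, left half $I'$ and right half $I''$. Let $\cU$ be the tokens of color greater than $k$, and let $\cY$ be those of color $k$. Draw an independent uniform permutation $\sigma$ of $\cU\cup\cY$, and change the maze as follows. For each $z\in\cU\cup\cY$:
\begin{itemize}
\item at every stage of $I''$, give $z$ the key and decoys that were drawn for $\sigma(z)$;
\item at every even stage $i'\in\{i\}\cup I''$, give $z$ the name $\pi_{i'}(\sigma(z))$.
\end{itemize}
Keys and decoys are independent and identically distributed across tokens, and the namings are uniform. So this change does not affect the law of the maze. Condition on all the original draws except the keys and decoys of stage $i$. The relevant remaining randomness is exactly that of the guessing game.

A player of that game can simulate each episode as follows.
\begin{enumerate}
\item Before stage $i$, the episode depends only on the fixed data. If it arrives at stage $i$ with a token $z$, then it has crossed $I'$ with $z$ by (F1), and $z\in\cU$ by (F2). The player reads row $z$. Applying $\pi_i$ to the values gives the list of successor states.
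\item Suppose the strategy chooses $a$, and let $v$ be the value of the entry $(z,a)$. Until it plays a wrong action in $I''$, it meets the names, keys and decoys that were drawn for $v$. By (F3), its token does not expire before the last stage. After a wrong action it is in the sink or holds a known token of color less than $k$, and by (F1) it ends $I''$ in the sink. None of this requires a query.
\item If the episode crosses $I''$, the player tests $(z,a)$. If the test fails, the token has color $k$ and expires. If the test succeeds, the token is $z$ and $\sigma(z)=v$. The rest of the episode then depends only on the fixed data.
\end{enumerate}
During an initial interval $E$, the player reads at most $\cross_{I'}(E)$ rows and tests at most $\cross_{I''}(E)$ distinct values. Each token with which $I$ is crossed gives a different discovered key. Stop the simulation just before either budget $D$ would be exceeded. If some initial interval is lucky, the player has by then discovered $3q$ keys. Since $64DB=6912\,qR^2$, Lemma~\ref{lem:game} applies.
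\end{proof}

\subsection{From the Game to Bounded Memory}

\begin{proof}[Proof of Proposition~\ref{prop:maze}]
We may fix the random seed of the algorithm. First remove the reward. A choice of a starting episode and of a memory string defines a strategy that does not depend on the maze. There are $K2^M$ such strategies and fewer than $2^{\mu+1}$ spans. From any episode on, the actual run agrees with one of these strategies. By Lemma~\ref{lem:lucky}, the probability that some interval of the actual run is lucky for some span is at most
\[
K\,2^M\,2^{\mu+1}\,2^{1-q}\le1/8.
\]
Assume that no interval is lucky.

An interval $E$ with $\cross_I(E)\ge3qj$ contains $j$ disjoint subintervals, each with $3q$ distinct crossings of $I$. Indeed, each episode adds at most one token to the count. So we can end a subinterval as soon as its own count reaches $3q$, and fewer than $j$ completed subintervals plus an incomplete one account for fewer than $3qj$ tokens.

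We claim that if $I$ has level $k$ and $\cross_I(E)\ge3q$, then
\[
|E|>R^k\,qA/12.
\]
For $k=0$, this says that $E$ is not lucky. For $k\ge1$, since $E$ is not lucky, one half of $I$ is crossed with more than $3qR$ tokens. Hence $E$ contains $R$ disjoint subintervals to which the claim for level $k-1$ applies. This proves the claim.

Suppose the full span were crossed with at least $N/8$ tokens. The run would then contain $\lfloor N/(24q)\rfloor\ge N/(48q)$ disjoint intervals, each longer than $R^\mu qA/12$. This gives $K>NAR^\mu/576$, a contradiction. So fewer than $N/8$ tokens cross the full span.

Now restore the reward. The run is unchanged until the reward is first earned. Earning it requires crossing the full span with $(\mu+1,j^*)$, because a token of color $\mu+1$ is never regained once lost. The run without reward is independent of $j^*$. So the reward is earned with probability at most $1/8+1/8$.
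\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite-lower}]
Let $\mu=\lfloor\log_2H\rfloor-1$, $N=\lfloor(S-1)/(\mu+1)\rfloor$ and $R=\lfloor\sqrt{N/(6912q)}\rfloor$. The hypotheses give $\log_2K\le M$, so $q=O(M)$. For small enough $c$, we have
\[
R\ge\sqrt{cS/(M\log_2H)}\ge1\qquad\text{and}\qquad K\le NAR^\mu/576.
\]
The maze has at most $H$ stages and at most $S$ states per stage. It needs at most $A$ actions, since $B\le N\le A$. Let unused actions lead to the sink, and let unused steps give no reward. By Proposition~\ref{prop:maze}, the regret averaged over the maze is at least $3K/4$. Some outcome of the maze therefore has at least this regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu=\lfloor\log_2H\rfloor-1=2\kappa$. For an integer $n$ chosen below, let $\epsilon=1/(4n(H+1))$. A state is a triple $(i,v,\beta)$ with $0\le i\le H$, $v\in[n]^{d_S}$ and $\beta\in\{0,1\}$. We place it at the point
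\[
\epsilon\,(4ni+2v_1+\beta,\ 2v_2,\ \dots,\ 2v_{d_S})\in[0,1]^{d_S}.
\]
An action is a vector $a\in[n]^{d_A}$, placed at $a/n$. Distinct state-action pairs are at distance at least $\epsilon$.

\emph{The system.} Take a maze with $N=\lfloor n^{d_S}/(\mu+1)\rfloor$ and $A=n^{d_A}$, and identify its names with points of $[n]^{d_S}$. The state $(i,v,1)$ represents the maze state $v$ at stage $i$. States with $\beta=0$ or with an unused name represent the sink. The initial state is a fixed state $(0,v,1)$. For $i<H$, the action $a$ moves $(i,v,\beta)$ to $(i+1,v',\beta')$, as follows.
\begin{itemize}
\item At an even stage, $v'$ consists of the first $d_S$ coordinates of $a$. We set $\beta'=1$ exactly when $\beta=1$ and $v'$ is a successor of $v$ in the maze.
\item At an odd stage, $v'=v$. We set $\beta'=1$ exactly when $\beta=1$ and the action $a$ keeps the token in the maze.
\item After the maze ends, $v$ and $\beta$ do not change.
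\end{itemize}
States with $i=H$ are fixed points. The reward of the maze is multiplied by $\epsilon$.

\emph{Continuity.} Any trajectory earns at most $\epsilon$, so every $Q_h^*$ takes values in $[0,\epsilon]$ and is $1$-Lipschitz. Consider two distinct state-action pairs at distance $t\ge\epsilon$. If they have the same $i$, then $f$ only copies coordinates and changes $\beta$, so their images are within $t+2\epsilon\le3t$. If their values of $i$ differ by $j\ge1$, then $t\ge(4j-2)n\epsilon$, and their images are within $(4j+2)n\epsilon\le3t$. So $f$ is $3$-Lipschitz.

\emph{Simulation.} An $M$-bit learner for this system gives an $M$-bit learner for the maze. At an even stage, the maze learner sees all successors and moves to $v'$ if it is among them. Once $\beta=0$, the rest of the episode can be simulated without the maze. Odd stages are copied directly. So, under the conditions of Proposition~\ref{prop:maze}, some instance has regret at least $3K\epsilon/4=\Omega(K/n)$.

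\emph{Choice of $n$.} Suppose first that $M\le K^{d_S/d}$. Let
\[
n=\big\lceil C\,(KM^\kappa)^{1/(d+\kappa d_S)}\big\rceil,\qquad R=\big\lfloor\sqrt{N/(6912q)}\big\rfloor,
\]
where $C$ is a large constant. Then $n^{d_S}\ge CM$. Also $q=O(M)$, because $M\ge\log_2K$. For large $C$ we get $R\ge1$ and
\[
NAR^\mu=\Omega\big(n^{d}(n^{d_S}/M)^{\kappa}\big)=\Omega(CK),
\]
with hidden constants independent of $C$. So Proposition~\ref{prop:maze} applies, and the regret is $\Omega(K/n)=\Omega(\Phi_\kappa(K,M))$.

If $M>K^{d_S/d}$, the standard argument suffices. Use the same spaces with $n=\lceil(4K)^{1/d}\rceil$. Let the first action choose $v$ freely, and put the reward $\epsilon$ on a uniformly random pair $(v,a)$ at the next step. The continuity estimates above still hold. Each episode examines one of $n^d\ge4K$ pairs, so the reward is found with probability at most $1/4$. The regret is at least $3K\epsilon/4=\Omega(K^{1-1/d})$.
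\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nnjag}]
Let $\lambda=n/\Sigma$, and take the maze with
\[
R=\lfloor\lambda^{1/8}\rfloor,\qquad\mu=\lfloor\tfrac18\log_2\lambda\rfloor,\qquad N=\lfloor n\lambda^{-1/3}\rfloor,\qquad A=2.
\]
Create a node for each stage and state, and let $s$ be the initial node. Replace each choice of action by a binary tree with fixed node names and one leaf per action. Each leaf has one edge to the resulting state, except that the rewarded leaf leads to a new node $t$. The graph has $O(2^\mu\mu NR)$ nodes, which is at most $n$ for large $\lambda$. Pad it with isolated nodes.

A maze learner can simulate the automaton by storing its control state and, for each pebble, its node and a path to that node. A path takes $O(\log n+2^\mu\log R)$ bits. So $M=O(\Sigma\lambda^{1/8}\log\lambda)$ bits suffice, and each step of the automaton takes at most one episode. Put $K=R^\mu=2^{\Omega(\log^2\lambda)}$. Then
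\[
qR^2=O(\Sigma\lambda^{3/8}\log\lambda),\qquad N=\lfloor\Sigma\lambda^{2/3}\rfloor,
\]
so Proposition~\ref{prop:maze} applies for large $\lambda$.

Within $K$ steps, a pebble therefore follows the edge into $t$ with probability at most $1/4$. Until then, the automaton behaves as it does on the graph without the reward, where $t$ is unreachable. If it always stopped within $K$ steps, its acceptance probabilities on the two distributions of graphs would differ by at most $1/4$. Error at most $1/3$ requires a difference of at least $1/3$.
\end{proof}

\end{document}
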